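\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{shuffle}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Minimal systems of invariants of curves based on iterated integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many of the iterated-integral invariants of order $n$ of a curve are new, that is, linearly independent modulo polynomials in invariants of lower order. The result covers every compact group, and more generally every reductive group of volume preserving linear maps. There are three regimes. For rotations of the plane, and for every other one dimensional group, the proportion of new invariants has exact order $n^{-\delta/2}(\log n)^{-3/2}$, where $\delta=0.08607\ldots$ is the constant of the Erd\H{o}s multiplication table problem. For a finite group it is asymptotic to an explicit multiple of $(\log n)^{\beta-1}/n$, where $\beta$ is the Noether number. For all other groups it converges to a limit strictly between $0$ and $1$. The proportion of algebraically independent invariants always has order $1/n$. For plane rotations we give explicit minimal systems of all orders.
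\end{abstract}

\section{Introduction}

A pen stroke, a contour or a recorded movement is often given in an arbitrary coordinate frame. To classify such data one uses features that do not depend on the frame. Once a complete family of such features is known, the next task is to remove those that can be computed from the others, and to find out how many remain.

For \textit{images} this is well understood. Flusser \cite{Flusser} showed that the classical moment invariants of Hu \cite{Hu} are dependent, and used complex moments to construct an independent basis.

For \textit{curves}, Diehl \cite{Diehl} found all rotation invariant linear combinations of iterated integrals in the plane. There are $2$, $6$ and $20$ of them at orders two, four and six. After discarding products of invariants of lower order he was left with $2$, $3$ and $10$. Diehl and Reizenstein \cite{DR} gave linear bases for the special linear, rotation and permutation groups in any dimension, leaving the removal of products to computer algebra \cite[Remark 18]{DR}. Diehl, Prei\ss, Ruddy and Tapia \cite{DPRT} used moving frames to classify truncated signatures under orthogonal maps, which does not require generators of the algebra of invariants. For the related conjugation invariants, numbers of minimal generators of low order are tabulated in \cite{DPR}. To our knowledge, the growth of the sequence $2,3,10,\dots$, and of its analogues for other groups, has not been determined.

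We determine it here. Of the $\binom{n}{n/2}$ rotation invariants of even order $n$ in the plane, the number that must be kept is, up to bounded factors,
\[
 \binom{n}{n/2}\,\frac{1}{n^{\delta/2}(\log n)^{3/2}},
 \qquad \delta:=1-\frac{1+\log\log 2}{\log 2}=0.08607\ldots
\]
Plane rotations turn out to be a critical case. For finite groups a much smaller proportion is kept. For rotations of space, and for volume preserving maps, a positive proportion is kept.

The constant $\delta$ governs the number of distinct entries of a large multiplication table, whose order was found by Ford \cite{Ford}. It also governs the probability that a permutation fixes a set of given size \cite{PPR,EFG}. We use one estimate of Eberhard, Ford and Green \cite{EFG}, and our lower bound adapts the dyadic decomposition of \cite{Ford,EFG}. The result for finite groups is a non-abelian counterpart of R\'emond's count of irreducible algebraic integers \cite{Remond}, in which the Davenport constant of the class group appears.

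Section \ref{sec:signature} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:explicit} treats plane rotations explicitly, and Section \ref{sec:application} draws the consequences for feature selection. The main proofs are in the appendix.

\section{The signature of a curve}
\label{sec:signature}

Fix $d\ge2$ and put $V=\C^d$. Let $T=\bigoplus_n T_n$, with $T_n=V^{\otimes n}$, be the space of polynomials in non-commuting variables $x_1,\dots,x_d$. The \textbf{signature} of a continuous curve $X:[0,1]\to\R^d$ of bounded variation is the linear form on $T$ given by
\[
 \langle S(X),x_{i_1}\cdots x_{i_n}\rangle=\int_{0<r_1<\dots<r_n<1}dX^{i_1}_{r_1}\cdots dX^{i_n}_{r_n}.
\]
It determines $X$ up to translation and tree-like equivalence \cite{HL}. The shuffle product satisfies
\[
 \langle S(X),\phi\rangle\langle S(X),\phi'\rangle=\langle S(X),\phi\shuffle\phi'\rangle ,
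\]
and only $\phi=0$ vanishes on all curves (see the appendix of \cite{Diehl}, and \cite[Lemma 8]{DR}). So polynomial relations between features are the same as shuffle relations in $T$. We always regard $T$ as an algebra under $\shuffle$. A \textit{Lyndon word} is a non-empty word that is lexicographically smaller than all its non-trivial cyclic shifts. By Radford's theorem \cite{Radford}, $T$ is the polynomial algebra on the Lyndon words, in any basis of $V$.

The group $GL(V)$ acts on $T$ by graded automorphisms. Applying a matrix to $X$ amounts to applying its transpose to $\phi$. Throughout the paper,
\begin{center}
 $G\subset U(d)$ is a compact group whose identity component $G^0$ lies in $SU(d)$.
\end{center}
This includes all closed subgroups of $O(d)$. Invariants depend only on the Zariski closure of a group. Passing to a maximal compact subgroup of the complexification, we therefore also cover every reductive algebraic group of real matrices of determinant $\pm1$. For example, $SL_d(\R)$ corresponds to $G=SU(d)$. For a real group, the dimensions below are the same over $\R$ and over $\C$.

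\begin{definition}
Let $R=T^G=\bigoplus_n R_n$ be the algebra of invariants. Put
\[
 a_n:=\dim R_n,\qquad g_n:=\dim\Big(R_n\Big/\sum_{0<m<n}R_m\shuffle R_{n-m}\Big).
\]
Let $t_n$ be the largest number of algebraically independent invariants of order at most $n$.
\end{definition}

Every minimal homogeneous generating system of $R$ has exactly $g_n$ elements of order $n$. The scalar matrices in $G$ form a finite cyclic group $Z$, whose order we denote by $p$. Clearly $a_n=0$ unless $p\mid n$. We write $D:=\dim G$. The constants implied by $O$, $\ll$, $\gg$ and $\asymp$ may depend on $d$ and $G$.

\section{Main results}
\label{sec:main}

We need two constants attached to a finite group $G$. The \textit{Noether number} $\beta$ is the largest degree of a minimal generator of $\Sym(U)^G$, as $U$ ranges over all finite dimensional complex $G$-modules. Noether's theorem \cite{Noether} gives $\beta\le|G|$. Next, let $\Gamma(U_1,\dots,U_k)$ be the number of minimal generators of $\Sym(U_1\oplus\dots\oplus U_k)^G$ of multidegree $(1,\dots,1)$. We write $\Gamma_G$ for its value on $\beta$ copies of the regular representation.

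\begin{theorem}
\label{thm:generators}
Let $n\to\infty$ through multiples of $p$.
\begin{enumerate}
\item[(i)] If $D=0$, then $\Gamma_G>0$ and
\[
 \frac{g_n}{a_n}\sim\frac{\Gamma_G}{(\beta-1)!\,|G|^{\beta-1}}\,\frac{(\log n)^{\beta-1}}{n}.
\]
\item[(ii)] If $D=1$, in particular for $SO(2)$ and $O(2)$, then
\[
 \frac{g_n}{a_n}\asymp n^{-\delta/2}(\log n)^{-3/2}.
\]
\item[(iii)] If $D\ge2$, then $g_n/a_n$ converges to a limit $\kappa_G$ with $0<\kappa_G<1$.
\end{enumerate}
\end{theorem}

The denominator is classical: $a_n$ is asymptotic to a positive multiple of $d^nn^{-D/2}$ (see \cite{Biane} and Lemma \ref{lem:laplace}). The number of algebraically independent invariants shows no such change of regime.

\begin{theorem}
\label{thm:independent}
For every $G$ we have $t_n\asymp a_n/n$ as $n\to\infty$ through multiples of $p$.
\end{theorem}

A non-trivial finite group has $\beta\ge2$, so the two theorems give the following.

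\begin{corollary}
\label{cor}
If $G$ is not trivial, then $g_n/t_n\to\infty$ along the multiples of $p$. In particular, only for the trivial group is $R$ generated by algebraically independent homogeneous invariants.
\end{corollary}

\begin{remark}
Here is an informal reason for the threshold. A typical shuffle monomial in Lyndon words has about $\log m$ factors of length at most $m$. These form about $m^{\log2}$ subproducts. Invariants make up a proportion of order $m^{-D/2}$ of level $m$, and $\frac12<\log2<1$. So a typical monomial has many invariant factors when $D=1$, and the generators come from a rare event. When $D\ge2$ they do not.
\end{remark}

In case (ii) we obtain the order of magnitude and make no claim of an asymptotic formula. For the permutation problem of \cite{EFG}, the asymptotic formula of Green and Sawhney \cite{GS} involves a periodic function.

\section{Explicit construction in the plane}
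\label{sec:explicit}

Let $G=SO(2)$. As in \cite{Diehl}, put $z_1=x_1+ix_2$ and $z_2=x_1-ix_2$. For a word $w=i_1\dots i_n$ let $z_w$ be the concatenation $z_{i_1}\cdots z_{i_n}$. The \textit{charge} $j(w)$ is the number of letters $1$ in $w$ minus the number of letters $2$.

\subsection{Generators and independent invariants}

Call a non-empty multiset of Lyndon words an \textit{atom} if its charges sum to zero, while those of no proper non-empty submultiset do. In analogy with \cite{Flusser}, put for a Lyndon word $w$
\[
 J_w:=z_w\shuffle z_2^{\shuffle j(w)}\quad\text{if } j(w)\ge0,\qquad
 J_w:=z_w\shuffle z_1^{\shuffle |j(w)|}\quad\text{if } j(w)<0 .
\]
Then $J_1=J_2$ is the squared distance between the endpoints of the curve.

\begin{proposition}
\label{prop:plane}
The products $z_{w_1}\shuffle\dots\shuffle z_{w_k}$, where $\{w_1,\dots,w_k\}$ is an atom, form a minimal generating system of $R$.

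For even $n\ge2$, let $w\neq2$ range over the Lyndon words that contain each letter at most $n/2$ times. The corresponding $J_w$ are algebraically independent invariants of order at most $n$. Every invariant of order at most $n$ is a polynomial in them divided by a power of $J_1$.
\end{proposition}

\begin{proof}
The shuffle monomials in the $z_w$, with $w$ Lyndon, form a basis of $T$ consisting of eigenvectors of $G$. Those of total charge zero form a basis of $R$. Such a monomial is a product of two non-constant ones exactly when it does not come from an atom. This gives the first claim.

A monomial of charge zero and order at most $n$ contains each letter at most $n/2$ times. Replacing each factor $z_w$ by $J_w$ multiplies it by a power of $J_1$. Independence holds because each $J_w$ with $|w|\ge2$ contains a variable $z_w$ that occurs in none of the others.
\end{proof}

Real generators can be selected among the real and imaginary parts.

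\subsection{Computation to order ten}

Table \ref{tab} lists the atoms by their charges. The first three totals are those of \cite{Diehl}.

\begin{table}[ht]
\centering
\caption{Rotation invariants in the plane}
\label{tab}
\begin{tabular}{|l||r|r|r|r|r|}
\hline
Order $n$ & 2 & 4 & 6 & 8 & 10\\ \hline
$\{0\}$ & 1 & 1 & 3 & 8 & 25\\
$\{1,-1\}$ & 1 & 2 & 5 & 14 & 42\\
$\pm\{2,-1,-1\}$ & & & 2 & 6 & 24\\
$\{2,-2\}$ & & & & 1 & 4\\
$\pm\{3,-1,-1,-1\}$ & & & & 2 & 8\\
$\pm\{3,-2,-1\}$, $\{3,-3\}$, $\pm\{4,-1,-1,-1,-1\}$ & & & & & 5\\ \hline
generators, $g_n$ & 2 & 3 & 10 & 31 & 108\\
all invariants, $a_n$ & 2 & 6 & 20 & 70 & 252\\
independent invariants, $t_n-t_{n-2}$ & 2 & 3 & 9 & 24 & 75\\ \hline
\end{tabular}
\end{table}

The $15$ generators up to order six are already algebraically dependent, since
\[
 (z_1\shuffle z_2)\shuffle(z_{112}\shuffle z_{122})=(z_1\shuffle z_{122})\shuffle(z_2\shuffle z_{112}).
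\]

\section{Application to feature selection}
\label{sec:application}

In the experiment of \cite{Diehl}, discarding products reduced $28$ features to $15$. Theorem \ref{thm:generators} describes this saving at high order. For plane rotations the retained proportion tends to zero, but slowly, since $\delta/2=0.043\ldots$. For $SO(d)$ with $d\ge3$, and for $SL_d(\R)$ with $d\ge2$, the saving is only a bounded factor. No other choice of polynomial generators does better.

A factor of order $n$ can be saved, for every group, if one only wants to distinguish the same pairs of curves. Indeed, the vector of all invariants of order at most $n$ ranges in an algebraic variety of dimension $t_n$. By the usual secant argument, a generic linear map to a space of dimension $2t_n+1$ is injective on that variety. By Corollary \ref{cor}, for non-trivial $G$ this is a vanishing fraction of the size of any system that generates those invariants.

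\section{Appendix}
\label{sec:appendix}

We introduce some notation, prove the two theorems, and then prove the lemmas that they use.

Let $L_m$ be a $GL(V)$-stable complement in $T_m$ to the span of the shuffle products of elements of lower order. By Radford's theorem $T=\Sym(\bigoplus_m L_m)$, and the weights of $L_m$ are those of the Lyndon words of length $m$. Its character is therefore $\psi_m(\gamma)=\frac1m\sum_{e\mid m}\mu(e)\tr(\gamma^e)^{m/e}$ \cite[Chapter 8]{Reutenauer}. With $\chi(\gamma):=\tr(\gamma)/d$ we get, uniformly on $G$,
\begin{equation}
\label{eq:character}
 d^{-m}\psi_m=\chi^m/m+O(d^{-m/2}),\qquad \omega_m:=d^{-m}\dim L_m=1/m+O(d^{-m/2}).
\end{equation}
The cyclic shifts of the Lyndon words are all distinct. So each weight multiplicity of $L_m$ is at most $1/m$ times that of $T_m$. In particular $1/m\ll\omega_m\le1/m$.

For a partition $\lambda$ with $k_m$ parts equal to $m$, let $|\lambda|$ be the sum of its parts and put $L_\lambda:=\bigotimes_m\Sym^{k_m}L_m$. Then $T=\bigoplus_\lambda L_\lambda$ is a $G$-stable grading of the algebra. Let $R_+=\bigoplus_{n>0}R_n$, and let $I$ be the ideal of $T$ generated by $R_+$. The quotients
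\[
 H:=T/I=\bigoplus_\lambda H_\lambda,\qquad Q:=R_+/R_+^2=\bigoplus_\lambda Q_\lambda
\]
inherit the grading, and $g_n=\sum_{|\lambda|=n}\dim Q_\lambda$.

On the Lie algebra of $G$ we use the norm $|\xi|^2=-\tr(\xi^2)/d$. For a $G$-module $U\ne0$ put
\[
 v(U):=\max_{|\xi|\le1}\ \frac{-\tr_U(\xi^2)}{\dim U}.
\]
This measures the mean square of the weights of $U$.

For a tuple $c=(c_1,\dots,c_k)$ in an abelian group, let $\Sigma(c)$ be the set of its subset sums. We use \cite[Proposition 1.4]{EFG}, which by (3.1), (3.2) and (4.2) of that paper states that for integers $K\ge1$
\begin{equation}
\label{eq:EFG}
 \sum_{k\ge0}\frac1{k!}\sum_{j_1,\dots,j_k=1}^K\frac{|\Sigma(j_1,\dots,j_k)|}{j_1\cdots j_k}\asymp K^{2-\delta}(1+\log K)^{-3/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:generators}(i)]
The function $\Gamma(U_1,\dots,U_k)$ is additive in each argument. Hence
\[
 \Gamma_G=\sum_{\rho_1,\dots,\rho_\beta}\Gamma(\rho_1,\dots,\rho_\beta)\prod_i\dim\rho_i,
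\]
where the $\rho_i$ range over the irreducible modules. If this were zero, then $\Gamma(U,\dots,U)$ would vanish for every $U$. Since $(U^{\otimes\beta})^G\to(\Sym^\beta U)^G$ is onto, no generator of degree $\beta$ would ever be needed. So $\Gamma_G>0$.

We have $Q_\lambda=0$ if $\lambda$ has more than $\beta$ parts. Otherwise, if $|\lambda|=n$ and the parts are $m_i$, then $\dim Q_\lambda\le d^n/\prod_i m_i$ and the largest part is at least $n/\beta$. Fix $K$. Suppose that $\lambda$ has fewer than $\beta$ distinct parts, or a part below $K$. After boundedly many choices (the multiplicities and the small part), $\lambda$ is determined by at most $\beta-2$ values other than the largest. Such partitions therefore contribute $O_K(d^n(\log n)^{\beta-2}/n)$.

For $\beta$ distinct parts, $\dim Q_\lambda=\Gamma(L_{m_1},\dots,L_{m_\beta})$. Let $\zeta\in Z$ act on the irreducible module $\rho$ as $\zeta^{r(\rho)}$. By \eqref{eq:character}, and since $|\chi|<1$ outside $Z$, the multiplicity of $\rho$ in $L_m$ is
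\[
 \Big(\frac{p\dim\rho}{|G|}+o(1)\Big)\frac{d^m}{m}\quad\text{if } m\equiv r(\rho)\pmod p,
\]
and it is zero otherwise. If $\Gamma(\rho_1,\dots,\rho_\beta)\ne0$, then $\sum_i r(\rho_i)\equiv0\equiv n$, and
\[
 \sum_{\substack{m_1+\dots+m_\beta=n\\ m_i\equiv r(\rho_i)}}\frac1{m_1\cdots m_\beta}\sim\frac\beta n\Big(\frac{\log n}{p}\Big)^{\beta-1}.
\]
To see this, multiply by $n=\sum_i m_i$. Each of the $\beta$ resulting sums lies between two products of $\beta-1$ harmonic sums over residue classes, cut off at $n/\beta$ and at $n$. We now sum over the $\rho_i$, divide by $\beta!$, and let first $n$ and then $K$ tend to infinity. This gives
\[
 g_n\sim\frac{p\,\Gamma_G}{(\beta-1)!\,|G|^\beta}\,\frac{d^n(\log n)^{\beta-1}}{n}.
\]
Since $a_n\sim p\,d^n/|G|$, the claim follows.
\end{proof}

For $D=1$ we use the following notation. Write $G^0=\{\exp(\theta\xi_0)\}\cong\R/2\pi\Z$. The subgroup $A:=G^0Z$ is abelian and normal. Put $q=[A:G^0]$ and $f=[G:A]$. We write the character group $\hat A$ additively. A character $c\in\hat A$ restricts to $e^{ij\theta}$ on $G^0$, and we call $j=j(c)$ its \textit{charge}. The homomorphism $j:\hat A\to\Z$ is onto and $q$ to one. Let $L_{m,c}$ be the subspace of $L_m$ of weight $c$.

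\begin{proof}[Proof of Theorem \ref{thm:generators}(ii), upper bound]
Let $M\ge8$ and $\tau=e^{1/M}/d$, so that $\tau<0.6$. We shall prove
\begin{equation}
\label{eq:Phi}
 \Phi_M:=\sum_{\alpha:\ \text{all parts}\le M}\tau^{|\alpha|}\dim H_\alpha\ll M^{1-\delta/2}(\log M)^{-3/2}.
\end{equation}
By Lemmas \ref{lem:algebra} and \ref{lem:laplace}(b), Lemma \ref{lem:transfer}(a) applies with $u_\lambda=\dim Q_\lambda$ and $F(\alpha)=\dim H_\alpha$. Together with \eqref{eq:Phi} it gives $g_n\ll d^nn^{-1/2-\delta/2}(\log n)^{-3/2}$, as required.

\textit{Step 1: reduction to induced modules.}
Write $L_m=L_m'\oplus L_m''$ as in Lemma \ref{lem:induced}. Then
\[
 \Sym(L_m)=\C\oplus L_m'\oplus E_m,\qquad E_m:=L_m''\oplus\bigoplus_{k\ge2}\Sym^kL_m .
\]
Count a basis vector of order $l$ with mass $\tau^l$. For $m\le M$ we have $\tau^m\dim L_m\le e/m$. So the mass of $E_m$ is at most $e\,d^{-m}\dim L_m''+O(m^{-2})$, and these masses have bounded sum.

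For a set $\alpha\subset\{1,\dots,M\}$ put $W_\alpha=\bigotimes_{m\in\alpha}L_m'$, and let $h_\alpha$ be the dimension of its image in $H$. Expanding $\bigotimes_{m\le M}\Sym(L_m)$, and using that $I$ is an ideal, we obtain
\begin{equation}
\label{eq:step1}
 \Phi_M\ll\sum_{\alpha\subset\{1,\dots,M\}}\tau^{|\alpha|}h_\alpha .
\end{equation}

\textit{Step 2: zero sums reduce the dimension.}
Let $\gamma_1=1,\gamma_2,\dots,\gamma_f$ represent $G/A$. Since $L_m'$ is induced from $A$, it is a sum of $f$ blocks that are stable under $A$ and freely permuted by $G/A$. Choose a $G$-invariant inner product that makes the blocks orthogonal, and an orthonormal basis of $A$-weight vectors in each block.

Let $b=b_1\otimes\dots\otimes b_k$ be one of the resulting basis vectors of $W_\alpha$, with weights $c=(c_1,\dots,c_k)$. Let $N(c)$ be the number of sets $B\subset\{1,\dots,k\}$, including the empty one, with $\sum_{i\in B}c_i=0$. For a non-empty such $B$, the vector $\bigotimes_{i\in B}b_i$ is fixed by $A$. The sum of its translates by the $\gamma_l$ is therefore $G$-invariant, and so
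\[
 b+\sum_{l=2}^f\gamma_l^Bb\in I .
\]
Here $\gamma_l^B$ applies $\gamma_l$ only to the factors in $B$. The vectors $\gamma_l^Bb$, with $l\ge2$ and $B\ne\emptyset$, lie in different products of blocks. Hence they are orthonormal.

Let $\Pi$ be the orthogonal projection of $W_\alpha$ with kernel $W_\alpha\cap I$. If $N(c)\ge2$, averaging the last display over $B$ gives $|\Pi b|^2\le(f-1)/(N(c)-1)$. Thus $|\Pi b|^2\le2f/N(c)$ in all cases. Since $h_\alpha=\sum_b|\Pi b|^2$, \eqref{eq:step1} yields $\Phi_M\ll\Psi(\nu_M)$, where
\[
 \nu_M(c):=\sum_{m\le M}\tau^m\dim L_{m,c},\qquad
 \Psi(\nu):=\sum_{k\ge0}\frac1{k!}\sum_{c\in\hat A^k}\frac{\nu(c_1)\cdots\nu(c_k)}{N(c)} .
\]

\textit{Step 3: passing to a symmetric measure.}
Appending entries to $c$ cannot decrease $N(c)$. Hence $\Psi(\nu+\nu')\le\Psi(\nu)\exp(\nu'(\hat A))$ for non-negative measures $\nu,\nu'$. Let $K=\lfloor\sqrt M\rfloor$. Put $\nu^*(c)=1/(q|j(c)|)$ if $0<|j(c)|\le K$, and $\nu^*(c)=0$ otherwise.

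We claim that $\nu_M\le\nu^*+\nu'$ with $\nu'(\hat A)=O(1)$. Replacing $\tau^m$ by $d^{-m}$ removes the mass $\sum_{m\le M}(e^{m/M}-1)\omega_m=O(1)$. Since $v(L_m)\ll m$ by Lemma \ref{lem:laplace}(d), Chebyshev's inequality shows that the charges with $|j|>K$ carry mass $\ll\sum_{m\le M}\omega_mm/K^2=O(1)$. On the remaining charges the claim follows from Lemma \ref{lem:charge}. Therefore $\Phi_M\ll\Psi(\nu^*)$.

\textit{Step 4: averaging over signs.}
For $S\subset\{1,\dots,k\}$ let $c^S$ arise from $c$ by negating the entries in $S$. A set $B$ has sum zero for $c^S$ exactly when $S\triangle B$ and $S$ have the same sum for $c$. So $N(c^S)$ is the number of representations of $\sum_{i\in S}c_i$ as a subset sum of $c$. Consequently
\[
 \sum_S\frac1{N(c^S)}=|\Sigma(c)|\le q\,\big|\Sigma(|j(c_1)|,\dots,|j(c_k)|)\big| .
\]
For the inequality, note that a change of signs only translates the set of subset sums. The measure $\nu^*$ is symmetric, and it gives mass $2/j$ to the characters of charge $\pm j$ for $1\le j\le K$. Averaging over the $2^k$ sets $S$, we see that $\Psi(\nu^*)$ is at most $q$ times the left side of \eqref{eq:EFG}. This proves \eqref{eq:Phi}.
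\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generators}(ii), lower bound]
Choose a basis of weight vectors in each $L_m$, and call its elements \textit{variables}. Call a monomial in the variables \textit{zero-sum free} if no non-empty subproduct has charge zero. These monomials form a basis of $H^0:=T/I^0$, where $I^0$ is generated by the $G^0$-invariants of positive order. This is a quotient $G$-module of $H$.

Elements of $G$ send charge $j$ to charge $\pm j$. So the monomials in $H^0_\alpha$ of absolute charge at most $\varepsilon\sqrt n$ span a $G$-module $U_\alpha$. It is isomorphic to a submodule of $H_\alpha$, and if it is non-zero then $v(U_\alpha)\le\varepsilon^2n/|\xi_0|^2$. Fix $\varepsilon$ small enough for Lemma \ref{lem:transfer}(b). Call a monomial \textit{good} if it is zero-sum free, has order at most $n/3$, and has absolute charge at most $\varepsilon\sqrt n$. Give a monomial of order $l$ the mass $d^{-l}$. By that lemma it suffices to prove
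\begin{equation}
\label{eq:good}
 \text{total mass of the good monomials}\ \gg\ n^{1-\delta/2}(\log n)^{-3/2}.
\end{equation}

Let $s,k$ be large integers, chosen below. For $1\le i\le k$ put $y_i=2^{s+k-i}$, and let $\mathcal P_i$ be the set of variables whose absolute charge lies in $[y_i,2y_i)$. By Lemma \ref{lem:charge} its mass is $\mu_i=2\log2+O(1/y_i)$. Draw an element of $\mathcal P_i$ with probability proportional to its mass. By the same lemma, it has any given charge with probability $O(1/y_i)$, and it has order $m$ with probability $O(y_im^{-3/2})$.

Let $K$, $\mathcal B_k$ and $Y_i$ be as in Lemma \ref{lem:walk}, and fix $b\in\mathcal B_k$. Draw $b_i$ elements from each $\mathcal P_i$, all independently, and multiply them. We check the three conditions for the product to be good.

First, the number of draws from $\mathcal P_i,\dots,\mathcal P_k$ is $k-i+1-Y_{i-1}$. Consider a set of these draws that contains one from $\mathcal P_i$. Conditioning on its other members, we see that it has charge zero with probability $O(1/y_i)$. So the product fails to be zero-sum free with probability
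\[
 \ll\sum_{i=1}^k2^{k-i+1-Y_{i-1}}/y_i\le2^{1-s}K .
\]
Second, a draw from $\mathcal P_i$ satisfies $\E\min(\text{order},n)\ll y_i\sqrt n$. By Markov's inequality, the product has order above $n/3$ with probability
\[
 \ll n^{-1/2}\sum_i b_iy_i\le K2^{s+k}n^{-1/2}.
\]
Third, its absolute charge is at most $2\sum_i b_iy_i\le2K2^{s+k}$.

Fix $s$ large, and then $\eta>0$ small. Let $k$ be the largest integer with $2^{s+k}\le\eta\sqrt n$. The product is then good with probability at least $1/2$. A monomial determines $b$ and arises from at most $\prod_i b_i!$ sequences of draws. So the left side of \eqref{eq:good} is at least
\[
 \frac12\sum_{b\in\mathcal B_k}\prod_{i=1}^k\frac{\mu_i^{b_i}}{b_i!}.
\]
We have $\sum_i b_i=k$, and $b_i\le k-i+1$ gives $\sum_i b_i/y_i=O(1)$. Hence $\prod_i\mu_i^{b_i}\gg(2\log2)^k$. By Lemma \ref{lem:walk} the sum is $\gg(2e\log2)^kk^{-3/2}$. Since $2e\log2=2^{2-\delta}$ and $2^k\asymp\sqrt n$, this is \eqref{eq:good}.
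\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generators}(iii)]
\textit{The ratio stays away from $1$.} Fix a non-zero invariant of some order $m>0$. Multiplication by it is injective, so $g_n\le a_n-a_{n-m}$ for $n>m$. By Lemma \ref{lem:laplace}(a), $a_{n-m}/a_n\to d^{-m}$.

\textit{The ratio stays away from $0$.} Let $K$ be large and $\eta$ small. Form a random set $\alpha=\{m_1<\dots<m_k\}$ by including each $m\in(K,\eta n]$ independently with probability $\omega_m/(1+\omega_m)\le1/m$. The probability of a given $\alpha$ is $d^{-|\alpha|}\dim L_\alpha$ divided by $\prod_m(1+\omega_m)$. For fixed $K$ and $\eta$ this product has order $n$.

The space $I\cap L_\alpha$ is the sum of the spaces $L_{\alpha'}^G\otimes L_{\alpha\setminus\alpha'}$ over the non-empty $\alpha'\subset\alpha$. Exactly $2^{i-1}$ of these sets have largest element $m_i$. Lemma \ref{lem:laplace}(b) and $D\ge2$ give
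\[
 \frac{\dim(I\cap L_\alpha)}{\dim L_\alpha}\ll\Delta:=\sum_{i=1}^k\frac{2^{i-1}}{m_i}.
\]
The square root is subadditive, so
\[
 \E\,\Delta^{1/2}\le\sum_{m>K}m^{-3/2}\prod_{l<m}\Big(1+\frac{\sqrt2-1}{l}\Big)\ll\sum_{m>K}m^{\sqrt2-5/2}.
\]
This tends to zero as $K\to\infty$. Also $\E|\alpha|\le\eta n$. For a suitable fixed $K$, with probability at least $1/2$ we therefore have both $\dim H_\alpha\ge\frac12\dim L_\alpha$ and $|\alpha|\le4\eta n$. For these $\alpha$, Lemma \ref{lem:laplace}(d) gives $v(H_\alpha)\le2v(L_\alpha)\ll\eta n$. If $\eta$ is small enough, Lemma \ref{lem:transfer}(b) applies with $U_\alpha=H_\alpha$ and gives $g_n/a_n\gg1$.

\textit{The ratio converges.} Fix $r$, and let $I_r$ be the ideal of $T$ generated by $R_1,\dots,R_r$. For $n>r$ put
\[
 g_{n,r}:=\dim(T/I_r)^G_n=\dim\Big(R_n\Big/\sum_{1\le m\le r}R_m\shuffle R_{n-m}\Big).
\]
The equality follows by averaging over $G$. The generators of $I_r$ lie in $P=\Sym(L_1\oplus\dots\oplus L_r)$, a polynomial ring in finitely many variables. The quotient of $P$ by them has finite dimensional Koszul homology. So its graded character is that of $P$ multiplied by a polynomial, whose coefficient in degree $l$ is a virtual character $P_l$. Since $T=P\otimes\Sym(\bigoplus_{m>r}L_m)$, we get
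\[
 g_{n,r}=\sum_l d^{n-l}\int_G P_l\,\chi^{n-l}.
\]
The sum is finite and the integrands are $Z$-invariant. By \eqref{eq:laplace} below, $g_{n,r}/a_n$ converges to $\sum_l d^{-l}P_l(1)$. It now suffices to prove, uniformly in $n>r$,
\begin{equation}
\label{eq:tail}
 0\le g_{n,r}-g_n\le\dim\sum_{r<m\le n/2}R_m\shuffle R_{n-m}\ll r^{-1/30}a_n .
\end{equation}

As in Erd\H{o}s's argument for the multiplication table, we sort by the number of factors. Let $k_x(\lambda)$ be the number of parts of $\lambda$ that are at most $x$, and let $y\in\{3/4,3/2\}$. Apply Lemma \ref{lem:transfer}(a) with $u_\lambda=y^{k_x(\lambda)}\dim L_\lambda^G$ and $F(\alpha)=y^{k_x(\alpha)}\dim L_\alpha$. Its hypothesis holds by Lemma \ref{lem:laplace}(b). Put $y_m=y$ for $m\le x$ and $y_m=1$ otherwise. With $\tau=e^{1/M}/d$, \eqref{eq:character} gives
\[
 \Phi_M=\prod_{m\le M}(1-y_m\tau^m)^{-\dim L_m}\asymp M\min(x,M)^{y-1}.
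\]
So for all $l\ge1$ and $1\le x\le2l$,
\[
 \sum_{|\lambda|=l}y^{k_x(\lambda)}\dim L_\lambda^G\ll x^{y-1}d^ll^{-D/2}.
\]
For both values of $y$ we have $y-1-y\log y<-1/30$. Hence the part of $R_l$ with $k_x\le\frac34\log x$, and the part with $k_x>\frac32\log x$, both have dimension $O(x^{-1/30}d^ll^{-D/2})$.

Consider the products in \eqref{eq:tail} with $x/2<m\le x$. Those in which one of the two factors has $k_x\le\frac34\log x$ span a space of dimension
\[
 \ll x^{-1/30}a_n\sum_{x/2<m\le x}m^{-D/2}\ll x^{-1/30}a_n .
\]
All the others lie in the part of $R_n$ with $k_x>\frac32\log x$, which obeys the same bound. Summing over the powers of two $x>r$ proves \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:independent}]
A basis of $L_n^G$ is algebraically independent. Lemma \ref{lem:laplace}(c), with trivial $U$, gives $t_n\gg a_n/n$.

Conversely, refine the grading of $T$ by splitting each $L_m$ into isotypic components. Suppose that a multihomogeneous invariant of order $l\le n$ involves the component of type $\rho$ in $L_m$. Then $(\rho\otimes T_{l-m})^G\neq0$. So the matrix coefficients of the dual of $\rho$ are polynomials of degree at most $n-m$ in $d^2$ variables. Matrix coefficients of inequivalent irreducible modules are linearly independent. The types $\rho$ in question therefore satisfy $\sum(\dim\rho)^2\le(n-m+1)^{d^2}$.

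By Lemma \ref{lem:laplace}(b), the component of type $\rho$ has dimension $O((\dim\rho)^2d^mm^{-1-D/2})$. So all invariants of order at most $n$ lie in a polynomial ring in
\[
 \ll\sum_{m\le n}(n-m+1)^{d^2}d^mm^{-1-D/2}\ll d^nn^{-1-D/2}
\]
variables. Thus $t_n\ll a_n/n$.
\end{proof}

\begin{lemma}
\label{lem:algebra}
Let $\lambda$ arise from $\alpha$ by adding a part $m$. Then $\dim Q_\lambda\le\dim(H_\alpha\otimes L_m)^G$, with equality if $m$ is not a part of $\alpha$.
\end{lemma}

\begin{proof}
Multiplication $L_\alpha\otimes L_m\to L_\lambda$ is onto, and remains so on invariants. By averaging over $G$, it maps $((I\cap L_\alpha)\otimes L_m)^G$ onto
\[
 \sum_{\emptyset\ne\alpha'\subset\alpha}L_{\alpha'}^G\shuffle L_{\lambda\setminus\alpha'}^G\subset R_+^2\cap L_\lambda .
\]
This gives the inequality. If $m$ is not a part of $\alpha$, the multiplication map is bijective. The inclusion is then an equality, because exactly one factor of any product of type $\lambda$ contains the part $m$.
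\end{proof}

\begin{lemma}
\label{lem:laplace}
There are constants $\kappa_0,\varepsilon_0,m_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] $a_n\sim\kappa_0d^nn^{-D/2}$ along the multiples of $p$.
\item[(b)] $\dim(U\otimes L_m)^G\ll d^mm^{-1-D/2}\dim U$ for all $G$-modules $U$ and all $m\ge1$.
\item[(c)] The reverse estimate holds if $m\ge m_0$, $v(U)\le\varepsilon_0m$, and $Z$ acts trivially on $U\otimes L_m$.
\item[(d)] If $\alpha$ has distinct parts, then $v(L_\alpha)\ll|\alpha|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\tr\xi=0$, we have $\chi(\exp\xi)=1-|\xi|^2/2+O(|\xi|^3)$. Let $\Omega$ be the exponential of a small ball, and use normalized Haar measure. The substitution $\xi\mapsto\xi/\sqrt m$ and dominated convergence give, for some $\kappa_1>0$,
\begin{equation}
\label{eq:laplace}
 \int_\Omega\chi^m\sim\int_\Omega|\chi|^m\sim\kappa_1m^{-D/2},\qquad\int_\Omega|\chi|^m|\xi|\ll m^{-(D+1)/2}.
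\end{equation}
Outside $Z\Omega$, the function $|\chi|$ is bounded by a constant below $1$. Since $a_n=d^n\int_G\chi^n$, (a) follows with $\kappa_0=p\kappa_1$.

Let $\chi_U$ be the character of $U$ divided by $\dim U$. By \eqref{eq:character},
\[
 \frac{\dim(U\otimes L_m)^G}{d^m\dim U}=\frac1m\int_G\chi_U\chi^m+O(d^{-m/2}).
\]
Now (b) follows from $|\chi_U|\le1$. In (c) the integrand is $Z$-invariant, and $|\chi_U(\exp\xi)-1|\le v(U)^{1/2}|\xi|$. So the integral is $(\kappa_0+O(\varepsilon_0^{1/2})+o(1))m^{-D/2}$, uniformly in $U$.

A traceless $\xi$ has trace zero on every polynomial $GL(V)$-module. So $-\tr_U(\xi^2)/\dim U$ is additive under tensor products of such modules. It equals $m|\xi|^2$ on $T_m$. By the comparison of weight multiplicities after \eqref{eq:character}, it is $O(m|\xi|^2)$ on $L_m$. This gives (d).
\end{proof}

\begin{lemma}
\label{lem:transfer}
(a) Let $u_\lambda,F(\alpha)\ge0$. Suppose that $u_\lambda\ll F(\alpha)d^mm^{-1-D/2}$ whenever $\alpha$ arises from $\lambda$ by deleting a largest part $m$. Let $\Phi_M$ be the sum of $F(\alpha)(e^{1/M}/d)^{|\alpha|}$ over all $\alpha$ with parts at most $M$. Then, with $M$ running over the powers of two,
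\[
 \sum_{|\lambda|=n}u_\lambda\ll d^n\sum_{8\le M\le8n}M^{-1-D/2}e^{-n/M}\Phi_M .
\]
(b) Let $n$ be a large multiple of $p$. For $\alpha$ in some set of partitions with $|\alpha|\le n/3$, let $U_\alpha$ be isomorphic to a non-zero submodule of $H_\alpha$, with $v(U_\alpha)\le\varepsilon_0n/2$. Then
\[
 \frac{g_n}{a_n}\gg\frac1n\sum_\alpha d^{-|\alpha|}\dim U_\alpha .
\]
\end{lemma}

\begin{proof}
Part (a) is Rankin's trick. Given $\lambda$, let $M$ be the least power of two with $M\ge\max(m,8)$. Then $M\le8m$ and $|\alpha|=n-m\ge n-M$. Hence $d^m\le d^n(e^{1/M}/d)^{|\alpha|}e^{1-n/M}$. Since $\alpha$ determines $\lambda$, the claim follows.

For (b), add the part $m=n-|\alpha|\ge2n/3$ to $\alpha$. It is the unique largest part, so different $\alpha$ give different partitions of $n$. Now apply Lemma \ref{lem:algebra} and Lemma \ref{lem:laplace}(a),(c).
\end{proof}

\begin{lemma}
\label{lem:induced}
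Let $D=1$. There are decompositions $L_m=L_m'\oplus L_m''$ of $G$-modules such that $L_m'$ is induced from $A$ and $\sum_md^{-m}\dim L_m''<\infty$.
\end{lemma}

\begin{proof}
The set $G\setminus A$ is compact and disjoint from $Z$. So $|\psi_m|\le C(\vartheta d)^m$ on it, for some $C$ and some $\vartheta<1$. The $A$-weights of an irreducible $G$-module $\rho$ form a single $G$-orbit, on which $\dim L_{m,c}$ is constant. Integrate the product of characters separately over $A$ and over $G\setminus A$. This shows that $\rho$ occurs in $L_m$ at least $u_{m,c}\dim\rho$ times, where $c$ is any weight of $\rho$ and
\[
 u_{m,c}:=\max\big(0,\lfloor f^{-1}\dim L_{m,c}-C(\vartheta d)^m\rfloor\big).
\]
Let $L_m'$ be induced from the $A$-module with multiplicities $u_{m,c}$. By Frobenius reciprocity it contains $\rho$ exactly $u_{m,c}\dim\rho$ times, so it embeds in $L_m$. Only $O(m)$ weights occur in $L_m$. Hence the codimension is $O(m(\vartheta d)^m+m)$.
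\end{proof}

\begin{lemma}
\label{lem:charge}
Let $D=1$. Then $d^{-m}\dim L_{m,c}\ll m^{-3/2}$ uniformly in $c$. If $j=j(c)\ne0$, then
\[
 \sum_{m\ge1}d^{-m}\dim L_{m,c}=\frac1{q|j|}+O(j^{-2}).
\]
\end{lemma}

\begin{proof}
We use normalized Haar measure on $A$. The first claim follows from $d^{-m}\dim L_{m,c}\le\frac1m\int_A|\chi|^m$ and \eqref{eq:laplace}.

The weight $c$ occurs in $T_m$ only if $m\gg|j|$. By \eqref{eq:character}, the sum therefore equals $\sum_m\frac1m\int_A\chi^m\bar c$, up to an error exponentially small in $|j|$. Since $\sum_m\frac1m\int_A|\chi|^m<\infty$, this is the Fourier coefficient at $c$ of $-\log(1-\chi)$.

Away from the identity $1-\chi$ has positive real part, so its logarithm is smooth there. Near the identity $(1-\chi)/|1-e^{i\theta}|^2$ is smooth, and it is positive at $\theta=0$. So $-\log(1-\chi)$ differs by a smooth function from the function that equals
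\[
 -\log|1-e^{i\theta}|^2=\sum_{j\ne0}e^{ij\theta}/|j|
\]
on $G^0$ and zero elsewhere. The latter has Fourier coefficient $1/(q|j|)$ at $c$. A smooth function has coefficients $O(j^{-2})$.
\end{proof}

\begin{lemma}
\label{lem:walk}
For $b\in\Z_{\ge0}^k$ put $Y_i=\sum_{l\le i}(b_l-1)$. Let $\mathcal B_k$ be the set of all $b$ with
\[
 Y_0,\dots,Y_k\ge0,\qquad Y_k=0,\qquad\sum_{i=0}^{k-1}2^{-Y_i}\le K,\qquad\sum_{i=1}^k2^{-i}b_i\le K .
\]
If $K$ is a sufficiently large absolute constant, then $\sum_{b\in\mathcal B_k}1/\prod_ib_i!\gg e^kk^{-3/2}$.
\end{lemma}

\begin{proof}
Let the $b_i$ be independent Poisson variables of mean $1$. We must show $\PP(\mathcal B_k)\gg k^{-3/2}$. For $h\ge1$ let $\sigma_h$ be the first time at which $Y$ equals $-h$. For a walk with independent, identically distributed integer steps that are at least $-1$, the hitting time theorem \cite{HK} states that $\PP(\sigma_h=l)=\frac hl\PP(Y_l=-h)$. By Stirling's formula this is $\ll hl^{-3/2}$, and it is $\asymp hl^{-3/2}$ if $l\ge h^2$.

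Let $\mathcal E$ be the event given by the first two conditions. Then $\PP(\mathcal E)=e\,\PP(\sigma_1=k+1)\asymp k^{-3/2}$. Let $\mathcal E_{i,h}$ be the event that $Y_0,\dots,Y_i\ge0$ and $Y_i=h$. By the Markov property,
\[
 \PP(\mathcal E\mid\mathcal E_{i,h})=e\,\PP(\sigma_{h+1}=k-i+1)\ll(h+1)(k-i+1)^{-3/2}
\]
and
\[
 \PP(\mathcal E_{i,h})\,\PP\big(\sigma_{h+1}=(h+1)^2\big)\le\PP\big(\sigma_1=i+(h+1)^2\big).
\]
The second relation gives $\PP(\mathcal E_{i,h})\ll(h+1)^2(i+1)^{-3/2}$. Hence
\[
 \E\Big[1_{\mathcal E}\sum_{i<k}2^{-Y_i}\Big]\ll\sum_{i<k}(i+1)^{-3/2}(k-i+1)^{-3/2}\ll k^{-3/2}.
\]
On $\mathcal E$ we have $b_i\le Y_i+1$. Since $\E(Y_i+1)^2=i+1$, the first relation gives
\[
 \E\Big[1_{\mathcal E}\sum_{i\le k}2^{-i}b_i\Big]\ll\sum_{i\le k}2^{-i}(i+1)(k-i+1)^{-3/2}\ll k^{-3/2}.
\]
By Markov's inequality, $\PP(\mathcal B_k)\ge\frac12\PP(\mathcal E)$ once $K$ is large.
\end{proof}

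\end{document}
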